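# A sharp sparsity bound for positive LCPs and bimatrix games with randomly ordered rows

Claude

*Autonomous unpublished manuscript*

**Abstract** Finding a sparsest solution of a linear complementarity problem (LCP) is NP-hard, and an instance need not have any sparse solution. We show that, in a large class, such instances are rare among the rearrangements of their own rows. Suppose that the feasible set of an LCP of order $n$ meets every coordinate axis, as it does whenever the matrix is entrywise positive. Put the rows in uniformly random order. Then, with probability at least $k/(k+1)$, a capped pivoting algorithm finds a solution with at most $k$ nonzero entries in $O(k^32^kn^2)$ arithmetic operations. The probability is best possible for $n=k+1$. For fixed $k$ and $n\to\infty$, the worst-case probability that no such solution exists tends to $\exp(-1-\frac12-\cdots-\frac1k)$. The same existence bound holds for continuous complementarity problems on a simplex, and for Nash equilibria of any bimatrix game in which the rows of the first player's matrix are shuffled. For $n\times n$ games with independent payoffs from an arbitrary common distribution, an exact equilibrium is found with probability $1-o(1)$ in $n^{2+o(1)}$ expected operations.

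**Keywords** Linear complementarity problems · Sparse solutions · Random bimatrix games · Complementary pivoting · Entropy method

## 1 Introduction

For $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(q,M)$ asks for a vector $x$ with

$$x\ge0,\qquad Mx+q\ge0,\qquad x^T(Mx+q)=0.$$

A vector satisfying the first two conditions is called feasible. With $\|x\|_0$ denoting the number of nonzero entries of $x$, a sparsest solution is a minimizer of

$$\min\ \|x\|_0\quad\text{s.t.}\quad x\text{ solves LCP}(q,M).\tag{1.1}$$

Motivated by bimatrix games and portfolio selection, Shang, Zhang, Peng and Zhou [20] relaxed (1.1) by an $\ell_{1/2}$ penalty and proposed a half thresholding projection algorithm. Other relaxations and a Newton method are studied in [6,21,23]. The sparsity guarantees in this literature either presuppose a sparse solution or use special structure, such as the Z-property or low rank. In the experiments of [20], a sparse solution is built into the data. Two basic questions remain. Why should an unstructured LCP have a sparse solution at all? And can one be found quickly?

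For bimatrix games the worst case is discouraging. It is NP-complete to decide whether an equilibrium with support below a given size exists [12]. Finding any equilibrium is PPAD-complete [5], and all Lemke–Howson paths can be exponentially long [18]. Hardness persists under additive noise of constant size [4]. Nevertheless, searching small supports works well in experiments [16], and so does restarting the Lemke–Howson method after a few pivots [7].

The known explanations concern random payoffs. For independent payoffs from one continuous distribution, a pure equilibrium exists with probability tending to $1-\exp(-1)$ [13]. Bárány, Vempala and Vetta [2] proved that Gaussian or uniform payoffs give an equilibrium with supports of size two with probability $1-O(1/\log n)$. Such games are therefore solved in polynomial time with high probability. Their proof counts faces of random polytopes, and they asked about more general distributions. Bernoulli payoffs are treated in [8]. Pei and Takahashi [15] treat very heavy tails, and give lower bounds on the expected number of equilibria for general distributions.

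We leave the entries arbitrary and randomize only the order of the rows. For a permutation $\pi$, let $M^\pi$ be the matrix whose row $\pi(i)$ is row $i$ of $M$, and use the same notation for vectors and maps. The problems LCP$(q^\pi,M^\pi)$ all have the same feasible set. They differ in which inequality is paired with which variable.

Write $[n]=\{1,\dots,n\}$ and $H_k=1+\frac12+\dots+\frac1k$. Let $e$ be the all-ones vector and $e_j$ the $j$th unit vector. Our hypothesis on an LCP is that its feasible set meets every coordinate axis:

$$\text{for each } j\in[n]\text{ there is }\rho_j\ge0\text{ with }\rho_jMe_j+q\ge0.\tag{1.2}$$

This holds for every $q$ if $M$ is entrywise positive. No such hypothesis is needed for the complementarity problem on the simplex $\Delta=\{x\ge0: e^Tx=1\}$, which for a map $F:\Delta\to\mathbb R^n$ reads

$$\mathrm{CP}(F):\qquad x\in\Delta,\qquad x_j>0\ \Rightarrow\ F_j(x)=\min_iF_i(x).\tag{1.3}$$

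We prove the following for every integer $k\ge1$.

1. Under (1.2), for uniformly random $\pi$, LCP$(q^\pi,M^\pi)$ has a solution with $\|x\|_0\le k$ with probability at least $k/(k+1)$. With that probability one is found in $O(k^32^kn^2)$ operations (Theorem 4.2). The existence bound also holds for CP$(F^\pi)$ with any continuous $F$ (Theorem 4.4).
2. For all payoff matrices $A,B$, the game $(A^\pi,B)$ has an equilibrium with both supports of size at most $k$, with probability at least $k/(k+1)$. If the entries of two $n\times n$ matrices are independent and identically distributed (i.i.d.), with any distribution, an equilibrium is found with probability $1-o(1)$ in $n^{2+o(1)}$ expected operations (Theorem 4.3).
3. If only $r$ randomly chosen rows out of $m$ are shuffled, the existence statements hold with failure probability at most $11m/(rk)$.
4. The failure bound $1/(k+1)$ is attained when $n=k+1$. As the number of rows grows it improves to $\exp(-H_k)$, and this limit is attained by positive LCPs and by i.i.d. games (Sect. 5).

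Thus the algorithmic conclusion of [2] holds for every distribution. Their support size of two does not, and no other constant can replace it with probability tending to one.

The proof regards each Lemke–Howson path [14] as a procedure that inspects values of $\pi$ and stops when it sees its own label. This resembles the locker puzzle of Gál and Miltersen [10,11], where all players try to find their own labels. We need instead to bound the probability that all of them miss. We do so by revealing $\pi$ in a random order, a device taken from Radhakrishnan's entropy proof of Brégman's theorem [17].

Section 2 describes the paths, and Sect. 3 shows that one of them is likely to be short. Section 4 gives the algorithm and the sparsity theorems. Section 5 shows that the bounds for a full shuffle are sharp.

## 2 Complementary paths

This section recalls complementary pivoting in an abstract form. The material is classical [14,19,22], and we include the short proofs.

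A *pivot system* of order $d$ consists of the set $X=[d]$, a finite set $Y$ disjoint from $X$, a map $c:Y\to[d]$, and a family of $d$-element subsets of $X\cup Y$ called *cells*. We require that $X$ is a cell, and that for each cell $\sigma$ and each $a\in\sigma$, exactly one other cell contains $\sigma\setminus\{a\}$. Passing to that cell is a *pivot*, in which $a$ leaves and a new element enters. We call $c(y)$ the *row* of $y$, and put

$$I(\sigma)=c(\sigma\cap Y),\qquad J(\sigma)=X\setminus\sigma.$$

Given a permutation $\pi$ of $[d]$, give $l\in X$ the label $l$ and give $y\in Y$ the label $\pi(c(y))$. A cell is *complete* if it carries all $d$ labels. In that case

$$J(\sigma)=\pi(I(\sigma)).\tag{2.1}$$

*Path $j$* starts at $X$ and lets $j$ leave. If the entering element has label $j$, the path ends. Otherwise its label now occurs twice, and the older element with that label leaves next. The path *meets row $i$* when an element of row $i$ enters.

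**Lemma 2.1** *For every $\pi$ and $j$ the following hold.*

(i) *Path $j$ repeats no cell and ends at a complete cell other than $X$.*

(ii) *If it meets a row $i$ with $\pi(i)=j$, it ends at that pivot.*

(iii) *Until it ends or meets a new row, its course depends on $\pi$ only through the values at rows already met. The same is true of the identity of that new row.*

*Proof* Consider the cells that carry all labels other than $j$. Join two of them if their intersection carries all these labels. A complete cell has one subset of size $d-1$ carrying these labels, and every other cell under consideration has two. So complete cells have degree one and the others have degree two. The component of $X$ is therefore a simple path ending at another complete cell, and path $j$ traverses it. This proves (i).

Part (ii) is the stopping rule. For (iii), each pivot uses only the labels in the current cell, and the row of every element of $Y$ in that cell has been met. □

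The pivot system for linear problems comes from a polytope. Let $C\in\mathbb R^{d\times d}$ be nonnegative with no zero column. Let $\omega$ be a permutation of $[d]$, used to break ties, and put

$$P_\eta=\{z\ge0:\ (Cz)_i\le1+\eta^{\omega(i)}\text{ for } i\in[d]\}.\tag{2.2}$$

Let $l\in X$ stand for the constraint $z_l\ge0$. Let $Y$ consist of the other $d$ constraints, with $c$ giving their row indices.

**Lemma 2.2** *For all sufficiently small $\eta>0$, the sets of tight constraints at the vertices of $P_\eta$ are the cells of a pivot system that does not depend on $\eta$. For each cell $\sigma\ne X$, the submatrix $C_{IJ}$ with $I=I(\sigma)$, $J=J(\sigma)$ is nonsingular. If $\sigma$ is complete for $\pi$, the vector $z$ given by $C_{IJ}z_J=e$ and $z_l=0$ for $l\notin J$ satisfies*

$$z\ge0,\qquad z\ne0,\qquad C^\pi z\le e,\qquad z^T(e-C^\pi z)=0.\tag{2.3}$$

*Proof* This is the lexicographic perturbation [9]. Take the basic solution defined by a nonsingular $C_{IJ}$. The slack of a row $i\notin I$ is a polynomial in $\eta$ containing the term $\eta^{\omega(i)}$. Each $z_l$ with $l\in J$ is also a nonzero polynomial, because $C_{IJ}^{-1}$ has no zero row.

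These finitely many polynomials have constant nonzero signs for small $\eta$. Hence every vertex has exactly $d$ tight constraints, and the cells do not depend on $\eta$. The origin has cell $X$. Since $P_\eta$ is bounded, releasing one tight constraint leads along an edge to exactly one other vertex.

Letting $\eta\to0$ at the vertex of $\sigma$ gives $z\ge0$ and $Cz\le e$, with equality on the nonempty set $I$. Now (2.1) gives (2.3). □

## 3 An entropy bound for short paths

The key subproblem concerns permutations alone. For $1\le k<m$, let $L$ be the least element of a uniformly random $k$-subset of $[m-1]$, and define

$$\beta(m,k)=\exp\big(\mathbb E\ln(L/m)\big).$$

For $k\ge m$ put $\beta(m,k)=0$.

**Lemma 3.1** *We have $\beta(m,k)\le1/(k+1)$. For fixed $k$, $\beta(m,k)\to\exp(-H_k)$ as $m\to\infty$.*

*Proof* The inequality follows from $\mathbb EL=m/(k+1)$ and Jensen's inequality. Put $\theta_t=\Pr(L\le t-1)$. Telescoping gives

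$$-\ln\beta(m,k)=\sum_{t=2}^m\theta_t\ln\frac t{t-1}.\tag{3.1}$$

Since $\theta_t\le k(t-1)/(m-1)$, each term is at most $k/(m-1)$. If $t/m\to u\in(0,1)$, then $\theta_t\to1-(1-u)^k$. By dominated convergence the sum tends to

$$\int_0^1\frac{1-(1-u)^k}{u}\,du=H_k.\qquad\square$$

**Theorem 3.2** *Let $D$ have $m$ elements, and let $1\le k<m$. For each $j\in D$, fix a deterministic procedure that queries a permutation $\pi$ of $D$ at $k$ distinct points, each point being a function of that procedure's earlier answers. If $\pi$ is uniformly random, then*

$$\Pr(\text{no procedure } j\text{ receives the answer } j)\le\beta(m,k).$$

*Proof* Let $\mathcal B$ be the set of permutations in this event. We may suppose that it is nonempty. In this proof, let $\pi$ be uniform on $\mathcal B$.

Fix a linear order $\prec$ on $D$. The chain rule for Shannon entropy gives

$$\ln|\mathcal B|=\sum_{j\in D}\mathrm{Ent}\big(\pi^{-1}(j)\ \big|\ \pi^{-1}(l),\ l\prec j\big).\tag{3.2}$$

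Consider the term of $j$. Call a point *free* if it is not one of the points $\pi^{-1}(l)$ with $l\prec j$. There are $t_j=|\{l:l\succeq j\}|$ free points, and $\pi^{-1}(j)$ is one of them. Let $\chi_j=1$ if procedure $j$ queries a free point, and $\chi_j=0$ otherwise.

The conditioning variables tell us the answer at every point that is not free. We can therefore run procedure $j$ up to its first free query. So the conditioning variables determine $\chi_j$ and, when $\chi_j=1$, the first free point queried. That point is not $\pi^{-1}(j)$, because $\pi\in\mathcal B$. At most $t_j-\chi_j$ possibilities remain for $\pi^{-1}(j)$, and (3.2) yields

$$\ln|\mathcal B|\le\sum_{j\in D}\mathbb E_\pi\ln(t_j-\chi_j).\tag{3.3}$$

Now average over a uniformly random order $\prec$. Fix $\pi\in\mathcal B$ and $j$. The answers received by procedure $j$ form a $k$-subset of $D\setminus\{j\}$, which does not depend on the order. We have $\chi_j=1$ exactly when one of these answers comes after $j$.

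The number $t_j$ is uniform on $[m]$. Given $t_j=t$, the elements after $j$ form a uniform $(t-1)$-subset of $D\setminus\{j\}$. This subset meets a fixed $k$-subset with probability $\theta_t$. Hence (3.3) and (3.1) give

$$\ln|\mathcal B|\le\sum_{t=1}^m\ln t-\sum_{t=2}^m\theta_t\ln\frac t{t-1}=\ln m!+\ln\beta(m,k).\qquad\square$$

We return to pivot systems. Let $D\subseteq[d]$ have $m\ge1$ elements. A *full shuffle* of $D$ is a uniformly random permutation of $[d]$ that fixes every point outside $D$. For $1\le r\le m$, an *$r$-shuffle* of $D$ is a full shuffle of a uniformly random $r$-subset of $D$. We use the word *shuffle* for either kind, and set

$$\delta_k=\begin{cases}\beta(m,k)&\text{for a full shuffle},\\ 11m/(rk)&\text{for an } r\text{-shuffle}.\end{cases}\tag{3.4}$$

A path is *$k$-short* if it meets at most $k$ distinct rows of $D$.

**Theorem 3.3** *Fix a pivot system and $k\ge1$, and let $\pi$ be a shuffle of $D$. With probability at least $1-\delta_k$, some path $j\in D$ is $k$-short. The last cell $\sigma$ of such a path satisfies $|J(\sigma)\cap D|=|I(\sigma)\cap D|\le k$.*

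*Proof* The last assertion follows from (2.1). For $k\ge m$ every path is $k$-short, so let $k<m$.

*Full shuffle.* Procedure $j$ follows path $j$ and queries $\pi$ at each new row of $D$, until it has made $k$ queries. If the path ends sooner, the procedure pads its list with unused points in increasing order. This is a valid procedure by Lemma 2.1(iii). If path $j$ is not $k$-short, then by Lemma 2.1(ii) none of the answers is $j$. Theorem 3.2 now applies.

*$r$-shuffle.* We may assume $rk>11m$. Put $h=\lfloor rk/(8m)\rfloor$, so that $1\le h\le r/8$. Let $T$ be the shuffled $r$-set.

Given $T$, define a procedure for each $j\in T$. It follows path $j$ through at most $k$ rows of $D$ and queries those that lie in $T$, stopping after $h$ queries. If it has made fewer than $h$ queries, it pads its list with unused points of $T$. By Theorem 3.2, with probability at least $h/(h+1)$ some procedure $j$ receives the answer $j$.

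Call $j$ *slow* if path $j$ is not $k$-short and fewer than $h$ of its first $k$ rows of $D$ lie in $T$. Suppose that no path is $k$-short and that procedure $j$ receives $j$. Then this answer came during the padding, and $j$ is slow.

Whether $j$ is slow is determined by $T$ and the answers before the padding. After $a<h$ answers different from $j$, the padding finds $j$ with probability $(h-a)/(r-a)\le h/r$. Since $\Pr(j\in T)=r/m$, a union bound gives

$$\Pr(\text{no path } j\in D\text{ is } k\text{-short})\le\frac1{h+1}+h\max_{j\in D}\Pr(j\text{ is slow}\mid j\in T).\tag{3.5}$$

To estimate the last probability, condition only on $j\in T$. Whenever path $j$ meets a new row $i\in D$, reveal whether $i\in T$, and reveal $\pi(i)$. Suppose that $a<h$ rows of $T$ have been met so far. The known members of $T$ are $j$, these rows and their images, which makes fewer than $2h$ elements. The known nonmembers are the other rows met.

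Every $r$-set consistent with this information gives the observed values the same probability $(r-a)!/r!$. So $T$ is conditionally uniform among these sets. The next new row is not a known nonmember. It therefore lies in $T$ with conditional probability at least $(r-2h)/m\ge3r/(4m)$.

It follows that $j$ is slow with probability at most $\Pr(Z<h)$, where $Z$ is binomial with $k$ trials and mean $\mu=3rk/(4m)\ge6h$. Chernoff's inequality bounds this by $\exp(-25\mu/72)\le\exp(-2h)$. Since $h(h+1)\exp(-2h)<0.28$ for $h\ge1$, the right side of (3.5) is at most

$$\frac{1.28}{h+1}<\frac{11m}{rk}.\qquad\square$$

## 4 Algorithm and sparsity

The capped complementary pivoting (CCP) algorithm below is the restart heuristic of [7] with a different cap: it counts distinct rows instead of pivots. Running times count arithmetic operations and comparisons.

---

**CCP Algorithm**

**Input:** a nonnegative $d\times d$ matrix with no zero column, a set $D\subseteq[d]$, and an integer $k\ge1$.

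**Step 0.** Draw a uniformly random tie-breaking permutation. Use the pivot system of Lemma 2.2 for the input matrix, with row $i$ labelled $i$ and $\eta$ treated symbolically.

**Step 1.** For each $j\in D$ in turn, follow path $j$. Abandon it as soon as it has met $k+1$ distinct rows of $D$.

**Stop rule:** If a path ends without being abandoned, output the vector $z$ of its last cell. If all paths are abandoned, report failure.

---

**Lemma 4.1** *Fix $C$ as in Lemma 2.2, let $\pi$ be a shuffle of $D$, and run the CCP algorithm on $C^\pi$.*

(i) *With probability at least $1-\delta_k$, it outputs a solution of (2.3) whose cell satisfies $|I\cap D|=|J\cap D|\le k$.*

(ii) *A pivot from a cell with $|I|=p$ costs $O(d(p+1)^2)$ operations.*

(iii) *Each path contains at most $|I|$ incomplete cells with a given row set $I$.*

*Proof* (i) Let $\omega'$ be the permutation drawn in Step 0. Row $i$ of $C$ receives the exponent $\omega(i)=\omega'(\pi(i))$. The permutation $\omega$ is uniform and independent of $\pi$. Given $\omega$, the algorithm follows the paths of the fixed pivot system of $(C,\omega)$, labelled by $\pi$. Apply Theorem 3.3 and Lemma 2.2.

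(ii) Inverting $C_{IJ}$ and forming $C_{iJ}C_{IJ}^{-1}$ for all rows $i$ costs $O(dp^2)$. This gives the edge direction and all slacks. Each slack is a polynomial in $\eta$ with at most $p+2$ terms, so the ratio test fits within the stated bound.

(iii) In an incomplete cell of path $j$, the elements of $X$ are those outside $\pi(I)\cup\{j\}$, together with one element of $\pi(I)$. □

**Theorem 4.2** *Let $M\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and $k\ge1$. Let $\pi$ be a shuffle of $[n]$, and define $\delta_k$ by (3.4) with $m=n$. Consider either of the following problems:*

(a) CP$(F^\pi)$ *with $F(x)=Mx+q$;*

(b) LCP$(q^\pi,M^\pi)$, *assuming (1.2).*

*With probability at least $1-\delta_k$, the CCP algorithm produces a solution with $\|x\|_0\le k$. It always uses $O(k^32^kn^2)$ operations. For a full shuffle, the success probability is at least $k/(k+1)$, and the expected support size of a sparsest solution is at most $H_n$.*

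*Proof* For a square matrix $G$, put $C=\gamma ee^T-G$ with $\gamma=1+\max_{i,l}|G_{il}|$. Then $C$ is positive, and its construction commutes with row permutations. If $z$ satisfies (2.3), then every index in the support of $z$ maximizes $(C^\pi z)_i$. Hence $u=z/e^Tz$ solves (1.3) for the map $u\mapsto G^\pi u$.

For (a), take $G=M+qe^T$ and $D=[n]$, and apply Lemma 4.1(i).

For (b), let each $\rho_j$ be the least value allowed by (1.2). These values are found in $O(n^2)$ operations and do not depend on the row order. Take $d=n+1$, $D=[n]$ and

$$G=\begin{pmatrix}M\,\mathrm{diag}(\rho)+qe^T&q\\0&0\end{pmatrix}.$$

For the resulting point $u$, put $x_j=\rho_ju_j$ for $j\le n$. Then $\|x\|_0\le k$ and $G^\pi u=(M^\pi x+q^\pi,\,0)$.

We claim that the least entry of this vector is $0$. If $u_{n+1}>0$, this follows from (1.3). If $u_{n+1}=0$, then $x$ is a convex combination of the feasible points $\rho_je_j$, so again all entries are nonnegative. Thus $x$ is feasible, and (1.3) gives $(M^\pi x+q^\pi)_j=0$ whenever $x_j>0$.

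In both cases, a path uses at most $k+1$ rows before it ends or is abandoned. By Lemma 4.1 it makes $O(k2^k)$ pivots, each of cost $O(nk^2)$. There are $n$ paths.

Finally, let $s$ be the least support size under a full shuffle. Lemma 3.1 gives $\mathbb Es=\sum_{k=0}^{n-1}\Pr(s>k)\le H_n$. □

**Remark 4.1** The CCP algorithm need not return a sparsest solution. However, when a solution with $\|x\|_0\le k$ exists, (1.1) is solved exactly by testing each support of size at most $k$ with a linear program. So for every instance satisfying (1.2), problem (1.1) is solved by $O(n^k)$ linear programs for at least a fraction $k/(k+1)$ of the row orders.

We turn to games. In the game $(A,B)$ with $A,B\in\mathbb R^{m\times n}$, the first player chooses a row and is paid according to $A$. The second chooses a column and is paid according to $B$. An equilibrium is *$k$-sparse* if both supports have size at most $k$.

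**Theorem 4.3** *Let $1\le k<m$.*

(i) *For any $A,B\in\mathbb R^{m\times n}$ and a shuffle $\pi$ of $[m]$, the CCP algorithm finds a $k$-sparse Nash equilibrium of $(A^\pi,B)$ with probability at least $1-\delta_k$.*

(ii) *Let $(A,B)$ be random, and suppose that $(A^\pi,B)$ has the same law for every fixed $\pi$. Then the algorithm finds a $k$-sparse equilibrium of $(A,B)$ with probability at least $1-\beta(m,k)\ge k/(k+1)$.*

(iii) *If, in addition, the entries of $B$ are i.i.d., the expected number of operations is at most $m(m+n)(2H_n)^{O(k^2)}$. The implied constant is absolute.*

*In particular, for $m=n$ and i.i.d. payoffs with any distribution, which may depend on $n$, the choice $k=\lceil(\ln n)^{1/3}\rceil$ gives success probability $1-o(1)$ in $n^{2+o(1)}$ expected operations.*

*Proof* (i) Add a constant to all payoffs to make them positive. Take $D=[m]$ and

$$C=\begin{pmatrix}0&A\\B^T&0\end{pmatrix}.$$

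For $z=(u,v)$, condition (2.3) says that $u,v\ge0$ are not both zero and

$$A^\pi v\le e,\qquad B^Tu\le e,\qquad u^T(e-A^\pi v)=0,\qquad v^T(e-B^Tu)=0.$$

If one of $u,v$ vanished, so would the other. Hence $(u/e^Tu,\ v/e^Tv)$ is an equilibrium. Since $C_{IJ}$ is nonsingular, the block form of $C$ forces

$$|I\cap D|=|J\setminus D|,\qquad|I\setminus D|=|J\cap D|\tag{4.1}$$

for every cell. Lemma 4.1(i) now bounds both supports by $k$.

(ii) Applying an independent full shuffle $\pi$ to $A$ does not change the law of the input. Condition on $(A,B)$ and use (i).

(iii) Keep this independent shuffle, and let $\omega$ be as in the proof of Lemma 4.1. Fix $j\in D$. Let $R$ consist of $j$ and the $k$ answers of procedure $j$ in the proof of Theorem 3.3.

Given $(A,B,\omega)$, each answer is uniform among the values not yet seen. So the answers form a uniform $k$-subset of $D$, and $R$ is independent of $(B,\omega)$. We condition on $R$.

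Before path $j$ is abandoned, its cells satisfy $J\cap D\subseteq\pi(I\cap D)\cup\{j\}\subseteq R$. Thus $u$ is supported in $R$, and $|I\setminus D|\le k+1$ by (4.1).

Say that column $l'$ *dominates* column $l$ if $B_{il'}\ge B_{il}$ for all $i\in R$ and $\omega(m+l')>\omega(m+l)$. By (2.2), the constraint of a dominated column is never tight while $u$ is supported in $R$. Let $U$ be the number of undominated columns.

Write the entries of $B$ as a nondecreasing function of independent uniform variables. Represent the relative order of the values $\omega(m+l)$ by one more independent uniform coordinate. Then $U$ is at most the number of coordinatewise maximal points among $n$ independent uniform points in dimension $|R|+1\le k+2$.

Among $N$ such points in dimension $t$, the expected number $a(N,t)$ of maxima satisfies $a(N,1)=1$ and $a(N,t)=\sum_{i\le N}a(i,t-1)/i$; see [3]. Hence $a(N,t)\le H_N^{t-1}$.

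For $1\le p\le n$, place $p$ specified points in separate, disjoint groups of $\lfloor n/p\rfloor$ points each. If all $p$ are maximal, then each is maximal in its own group, and these events are independent. Therefore

$$\mathbb E\binom Up\le\binom np\left(\frac{H_n^{k+1}}{\lfloor n/p\rfloor}\right)^p\le\big(6H_n^{k+1}\big)^p.$$

Before abandonment there are at most $2^k$ choices of $I\cap D$, and $|I|\le2k+1$. By Lemma 4.1(iii), the expected number of pivots on path $j$ is at most

$$1+(2k+1)2^k\sum_{p=0}^{k+1}\big(6H_n^{k+1}\big)^p=(2H_n)^{O(k^2)}.$$

Each pivot costs $O((m+n)k^2)$, and there are $m$ paths. This proves (iii). The last assertion follows because $k^2\ln(2H_n)=o(\ln n)$. □

Linearity is not needed for the existence statement.

**Theorem 4.4** *Let $F:\Delta\to\mathbb R^n$ be continuous, let $k\ge1$, and let $\pi$ be a shuffle of $[n]$. With probability at least $1-\delta_k$,* CP$(F^\pi)$ *has a solution with $\|x\|_0\le k$.*

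*Proof* Write $\Delta_J$ for the face of points supported in $J$. Fix a triangulation of $\Delta$ with vertex set $Y$, and let $c(y)$ be an index minimizing $F_i(y)$. As cells take $X$ and all sets $(X\setminus J)\cup\tau$, where $J\ne\emptyset$ and $\tau$ is a simplex of the triangulation that has $|J|$ vertices and lies in $\Delta_J$.

We check that this is a pivot system. Removing one element from a cell leaves a set $(X\setminus K)\cup\tau'$, where $\tau'\subseteq\Delta_K$ has $|K|-1$ vertices. A cell containing this set arises in one of two ways. We can add a vertex to $\tau'$ within $\Delta_K$, or we can add an element $l\in K$ for which $\tau'\subseteq\Delta_{K\setminus\{l\}}$. If $\tau'$ lies in the boundary of $\Delta_K$, including the case $|K|=1$, there is one cell of each kind. Otherwise there are two of the first kind and none of the second.

By Theorem 3.3, the following holds for a set of permutations of probability at least $1-\delta_k$. There are a set $J$ with $1\le|J|\le k$ and a simplex $\tau\subseteq\Delta_J$ such that, for each $l\in J$, some vertex $y$ of $\tau$ satisfies $F^\pi_l(y)=\min_iF^\pi_i(y)$.

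Let the mesh tend to zero. Along a subsequence, this set of permutations is constant. For each of its members, pass to a further subsequence on which $J$ is constant and $\tau$ shrinks to a point $x\in\Delta_J$. By continuity, $x$ solves CP$(F^\pi)$. □

## 5 Sharpness

We give two examples. In both, the supports of solutions are governed by cycles.

### 5.1 LCPs with positive matrices

**Proposition 5.1** *Let $M=2ee^T-I_n$ and $q=-e$. The least support size of a solution of* LCP$(q^\pi,M^\pi)$ *is the length of a shortest cycle of $\pi$. For a full shuffle, the probability that it exceeds $k$ equals $1/(k+1)$ when $n=k+1$, and tends to $\exp(-H_k)$ for fixed $k$ as $n\to\infty$.*

*Proof* The slack paired with $x_{\pi(i)}$ is $2e^Tx-1-x_i$. Let $x$ be a solution; it is nonzero because $q<0$. If $x_{\pi(i)}>0$, then

$$x_i=2e^Tx-1\ge\max_lx_l>0.$$

So the support is a nonempty union of cycles. Conversely, a cycle of length $p$ supports the solution whose nonzero entries all equal $1/(2p-1)$.

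A random permutation is a single $n$-cycle with probability $1/n$. The number of its cycles of length at most $k$ converges to a Poisson variable with mean $H_k$ [1]. □

### 5.2 Games with independent payoffs

The link between heavy tails and best-reply cycles used here appears in [15]. We prove the form that we need.

**Proposition 5.2** *Let the entries of $A,B\in\mathbb R^{n\times n}$ be independent copies of $\exp(\xi^{-2})$, where $\xi$ is uniform on $(0,1)$. For fixed $k$, the probability that $(A,B)$ has no $k$-sparse equilibrium tends to $\exp(-H_k)$.*

*Proof* The upper bound follows from Theorem 4.3(ii) and Lemma 3.1. We prove the lower bound.

Let $\xi_1<\xi_2$ be the two smallest of $n$ independent uniform variables. We have

$$\Pr(\xi_2>n^{-0.9})\le n(1-n^{-0.9})^{n-1},\qquad\Pr(\xi_2-\xi_1<n^{-2.1})\le n^{-1.1}.$$

Outside these two events,

$$\xi_1^{-2}-\xi_2^{-2}\ge2(\xi_2-\xi_1)\xi_2^{-3}\ge2n^{0.6}>\ln n.$$

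So, with probability $1-o(1)$, the largest entry in every column of $A$ and in every row of $B$ exceeds $n$ times the second largest. Assume this event.

Let $a(l)$ be the best row against column $l$, and $b(i)$ the best column against row $i$. Given a mixed strategy $v$ with support $S$, choose $l\in S$ maximizing $v_lA_{a(l)l}$. Every row $i\notin a(S)$ satisfies

$$(Av)_i<\frac1n\sum_{l'\in S}v_{l'}A_{a(l')l'}\le v_lA_{a(l)l}\le(Av)_{a(l)}.$$

Hence all best replies to $v$ lie in $a(S)$. The same argument applies to the other player. The row support $R$ of any equilibrium therefore satisfies $R\subseteq a(b(R))$. Thus $a\circ b$ permutes $R$ and has a cycle of length at most $|R|$.

Unconditionally, $a$ and $b$ are independent uniform maps on $[n]$. A $p$-cycle of $a\circ b$ corresponds to an alternating cycle through $p$ rows and $p$ columns. There are $(n(n-1)\cdots(n-p+1))^2/p$ possible alternating cycles, each present with probability $n^{-2p}$. Distinct cycles that are present are disjoint, and disjoint cycles occur independently.

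The $t$th factorial moment of the number of cycles with $p\le k$ therefore tends to $H_k^t$. This number is asymptotically Poisson with mean $H_k$, so it vanishes with probability tending to $\exp(-H_k)$. □

**Remark 5.1** The hypotheses of Sect. 4 cannot simply be dropped.

- Nonnegativity of $M$ cannot replace (1.2). For $M=I_n$ and $q=-e$, the only solution under every row order is $x=e$.
- The rows must move relative to the variables. Permuting the rows and columns of $M$ together, or the rows of $A$ and $B$ together, only renames the problem. In particular, we claim nothing for random symmetric LCPs or random zero-sum games.

## 6 Conclusions

For LCPs satisfying (1.2), for continuous complementarity problems on a simplex, and for bimatrix games, a uniformly random row order yields a solution of support size at most $k$ with probability at least $k/(k+1)$. The bound does not depend on the dimension or on the entries. It is attained by positive LCPs of order $k+1$, and its limiting form $1-\exp(-H_k)$ is attained even by i.i.d. games. For fixed $k$, capped pivoting finds such a solution of the LCP in a number of operations linear in the size of the matrix. It solves square i.i.d. games with high probability in almost linear expected time, whatever the distribution.

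We have not shown that the remaining instances can be solved in expected polynomial time. The examples of Sect. 5 show that a search over small supports cannot do this for all distributions, so that question needs a different argument.
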